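\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ua}{\mathcal{U}_{adm}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Maximum Principles for Mean-Field Control with Elephant Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the maximum principles of Agram and \O ksendal for mean-field jump diffusions whose coefficients depend on the whole past of the state and of its law. As in their theorems, the state and adjoint processes are taken as given. We make explicit the integrability and differentiability conventions on which the statements rest, and the meaning of the derivative of the law in the Hamiltonian. Everything then follows from one inequality, proved by one application of the product rule and Fatou's lemma.
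\begin{itemize}
\item On a finite horizon, we obtain the sufficient principle (under concavity) and the necessary principle, with partial information.
\item On an infinite horizon, we obtain both principles under transversality conditions. In the sufficient one we use the upper limit of a sum where the original has a sum of two upper limits. The two conditions agree if either term has a finite limit. An example shows that the original one can be too weak when the law depends on the control.
\end{itemize}
\end{abstract}

\paragraph{MSC(2020):} 93E20, 49K45, 60H10, 34K50.

\paragraph{Keywords:} Stochastic maximum principle; mean-field control; memory; transversality; partial information; local martingale.

\section{Introduction}

This paper concerns the optimal control of the equation
\begin{equation}\label{state}
\left\{\begin{array}{ll}
dX(t)&=b(t,Y(t),Y_t,u(t))\,dt+\sigma(t,Y(t),Y_t,u(t))\,dB(t)\\[2pt]
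&\quad+\int_{\R_0}\gamma(t,Y(t),Y_t,u(t),\zeta)\,\tilde N(dt,d\zeta),\\[2pt]
X(0)&=x_0.
\end{array}\right.
\end{equation}
Here $Y(t)=(X(t),M(t))$ consists of the state and its law, and $Y_t=\{Y(t-s)\}_{0\le s\le t}$ is the entire history of this pair. Agram and \O ksendal \cite{AO} named such dependence \emph{elephant memory}. Their main results are a sufficient and a necessary maximum principle on $[0,\infty)$ \cite[Theorems 4.3 and 4.4]{AO}. They also state finite horizon versions \cite[Theorems 3.4 and 3.6]{AO}.

Sufficiency under a concave Hamiltonian goes back to Mangasarian \cite{Ma}. For stochastic systems see Bismut \cite{Bi} and, with jumps, Framstad \textit{et al} \cite{FOS}. Infinite horizon principles with partial information are due to Haadem \textit{et al} \cite{HOP} and, with delay, to Agram \textit{et al} \cite{AHOP}. The use of $(X,M)$ as a state in a Hilbert space comes from Agram and \O ksendal \cite{AO,AO2}.

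Other kinds of path dependence have been treated recently by Liu \textit{et al} \cite{LSW}, Cheng \cite{Ch} and Hafsi \textit{et al} \cite{HMP}. These works concern Brownian noise on a finite horizon. We know of no later proof of the theorems of \cite{AO}.

In \cite{AO} the two principles are proved separately. Each proof introduces its own stopping times, applies the It\^o formula to two products, takes expectations and cancels terms one by one. This calls for two passages to the limit, first in the stopping times and then in the horizon.

We use the pointwise information on the Hamiltonian \emph{before} taking expectations. It bounds a single local martingale from below, and Fatou's lemma gives Lemma \ref{key}. We therefore need no estimate of a stochastic integral, and we never take expectations of the separate terms of the Hamiltonian. The sufficient principle is this lemma for the difference of two trajectories. The necessary principle is its equality case, and needs no further stochastic calculus. The same lines prove the finite horizon theorems and the converse implication in the necessary principle, whose proofs are omitted in \cite{AO}.

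The ingredients are classical, and our contribution is their arrangement. The Fatou argument is the one behind the budget constraint in portfolio theory, see Karatzas \textit{et al} \cite{KLS}. Drawing both principles from one formula is in the spirit of the increment method of Rozonoer \cite{Ro}.

Our statements differ from the printed ones in two respects. First, we write out the conventions that \cite{AO} leaves implicit. These are square integrability of solutions on bounded intervals, existence of the integrals that occur, the meaning of the Hamiltonian and of the dual operator and, for the necessary principle, differentiation under the integral sign. Second, the transversality condition of \cite[Theorem 4.3]{AO} needs a correction, unless one of its two terms converges; see Remark \ref{tv}. We neither use nor reprove the existence theorem of \cite{AO}.

Section 2 contains the setting and the lemma. The finite horizon principles are stated in Section 3, and proved together with the infinite horizon ones in Section 4. Section 5 gives two examples on the form of the hypotheses.

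\section{Framework}

Let $B$ be a Brownian motion and $\tilde N$ a compensated Poisson random measure with L\'evy measure $\nu$ on $\R_0=\R\setminus\{0\}$. Let $\{\mathcal F_t\}$ be their augmented filtration. The controller observes a subfiltration $\{\mathcal G_t\}$. The admissible controls form a convex set $\Ua$ of $\{\mathcal G_t\}$-predictable processes with values in a convex set $U$. As in \cite{AO}, we write everything in dimension one. The coefficients may be random, and stochastic integrands are taken predictable.

The horizon is $T\in(0,\infty]$, and $S$ always denotes a finite time with $S\le T$. A process is called \emph{locally integrable} if it lies in $L^1([0,S]\times\Omega)$ for every $S$. We write $\mathcal S$ for the adapted c\`adl\`ag processes $V$ with $\E[\sup_{t\le S}\|V(t)\|^2]<\infty$ for every $S$.

\subsection{The state and the Hamiltonian}

Laws are regarded as elements of a real separable Hilbert space $\mathcal M_0$. In \cite{AO} its norm is given by $\|\mu\|^2=\int_\R|\widehat\mu(z)|^2(1+|z|)^{-n}dz$, where $\widehat\mu$ is the Fourier transform, but the choice plays no role in our proofs. We put $K=\R\times\mathcal M_0$ and identify $K$ with its dual. We write $y=(x,m)$ for a point of $K$, and $\bar y=(\bar x,\bar m)$ for a history, which belongs to a normed space of paths.

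Fix a candidate control $\hat u\in\Ua$, with state $\hat Y=(\hat X,\hat M)$. For a function $\varphi(t,y,\bar y,u)$ put
\[
\varphi^u(t)=\varphi(t,Y^u(t),Y^u_t,u(t)),\qquad \hat\varphi=\varphi^{\hat u}.
\]
Let $f$ be the running reward. Given $K$-valued processes $p=(p^0,p^1)$, $q=(q^0,q^1)$ and $r=(r^0,r^1)$, the Hamiltonian is the following function of $(t,y,\bar y,u)$:
\begin{equation}\label{H}
H=f+p^0(t)b+q^0(t)\sigma+\int_{\R_0}r^0(t,\zeta)\gamma(\cdot,\zeta)\,\nu(d\zeta)+h.
\end{equation}
The last term is written $\ip{p^1}{m'}$ or $\ip{p^1}{\beta(m)}$ in \cite{AO}, where $\beta(M(t))=M'(t)$. We allow any function $h(t,y,\bar y,u)$ with the same property:
\begin{equation}\label{h}
h^u(t)=\ip{p^1(t)}{(M^u)'(t)}\qquad\text{for all }u\in\Ua.
\end{equation}
The functions $f,b,\sigma,\gamma,h$ have partial Fr\'echet derivatives in $x,m,\bar x,\bar m,u$, and $H$ is differentiated term by term. We write $\nabla_y=(\partial_x,\nabla_m)$ and $\nabla_{\bar y}=(\nabla_{\bar x},\nabla_{\bar m})$.

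\subsection{The dual operator and the adjoint equation}

The dual $\nabla^*_{\bar y}\hat H$ is a $K$-valued process, integrable at each time, whose defining property is
\begin{equation}\label{dual}
\E\Big[\int_0^T\ip{\nabla_{\bar y}\hat H(t)}{V_t}\,dt\Big]
=\E\Big[\int_0^T\ip{\nabla^*_{\bar y}\hat H(t)}{V(t)}\,dt\Big],
\end{equation}
both integrals being absolutely convergent. This combines (2.6) and (2.7) of \cite{AO}. We require it only for the processes $V$ named in (S3) and A3 below. The two adjoint equations of \cite{AO} are the components of
\begin{equation}\label{adj}
\begin{aligned}
dp(t)&=-A(t)\,dt+q(t)\,dB(t)+\int_{\R_0}r(t,\zeta)\,\tilde N(dt,d\zeta),\\
A(t)&=\nabla_y\hat H(t)+\E[\nabla^*_{\bar y}\hat H(t)\mid\mathcal F_t].
\end{aligned}
\end{equation}
In every stochastic differential, the drift is a.s.\ integrable on bounded intervals, and the other two coefficients are a.s.\ square integrable there for $dt$ and $\nu(d\zeta)dt$ respectively.

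\begin{definition}
A \emph{variation} is a $K$-valued process $V=(\xi,\mu)\in\mathcal S$ with $V(0)=0$ such that \eqref{dual} holds, $\mu$ is deterministic and locally absolutely continuous, and $\xi$ has a differential
\[
d\xi=b_V\,dt+\sigma_V\,dB+\int_{\R_0}\gamma_V\,\tilde N(dt,d\zeta).
\]
For such $V$ we put
\[
\Lambda V=p^0b_V+q^0\sigma_V+\int_{\R_0}r^0\gamma_V\,d\nu+\ip{p^1}{\mu'}.
\]
\end{definition}

The following conventions are in force in Sections 2--4.
\begin{description}
\item[(S1)] For each $u\in\Ua$, the solution $X^u$ of \eqref{state} lies in $\mathcal S$, its law $M^u$ is locally absolutely continuous in $\mathcal M_0$, and $f^u$ is locally integrable.
\item[(S2)] $(p,q,r)$ is some solution of \eqref{adj} with $p\in\mathcal S$, and \eqref{h} holds.
\item[(S3)] The identity \eqref{dual} applies to each difference $Y^u-\hat Y$, which is thus a variation.
\end{description}

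\begin{remark}\rm
These conventions give a meaning to the objects in the theorems. The class $\mathcal S$ is the usual one for solutions, as in \cite{AO2}. The derivative $M'$ is needed to write down $H$. For the Fourier norm with $n\ge6$ it exists whenever $\kappa=|b^u|+(\sigma^u)^2+\int(\gamma^u)^2d\nu$ is locally integrable. Indeed, the It\^o formula gives $|\frac{d}{dt}\E[e^{-izX^u(t)}]|\le(1+|z|)^2\E[\kappa(t)]$, and $(1+|z|)^{4-n}$ is integrable.

If the dual is obtained as a Riesz representative on square integrable processes, then for $n\ge4$ condition (S3) follows from the assumption $\E[\int_0^T|X^u|^2dt]<\infty$ of \cite{AO}. Indeed, $|e^{-izx}-e^{-izx'}|\le|z||x-x'|$ gives $\|M^u(t)-\hat M(t)\|^2\le C\,\E[|X^u(t)-\hat X(t)|^2]$.
\end{remark}

\subsection{The basic inequality}

If $T=\infty$, then $o(1)$ denotes a number tending to $0$ as $S\to\infty$. If $T<\infty$, a formula containing $o(1)$ is to be read with $S=T$ and $o(1)=0$.

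\begin{lemma}\label{key}
Assume (S2). Let $V$ be a variation and let $\phi,k$ be locally integrable processes such that, $dt\otimes d\mathbb P$-a.e.,
\begin{equation}\label{point}
\phi(t)+\Lambda V(t)\le\ip{\nabla_y\hat H(t)}{V(t)}+\ip{\nabla_{\bar y}\hat H(t)}{V_t}+k(t).
\end{equation}
Then
\begin{equation}\label{mean}
\E\Big[\int_0^S\phi\,dt+\ip{p(S)}{V(S)}\Big]\le\E\Big[\int_0^Sk\,dt\Big]+o(1).
\end{equation}
Equality in \eqref{point} gives equality in \eqref{mean}.
\end{lemma}

\noindent Proof.\quad Put
\[
R(t)=\ip{\nabla_{\bar y}\hat H(t)}{V_t}-\ip{\E[\nabla^*_{\bar y}\hat H(t)\mid\mathcal F_t]}{V(t)}.
\]
Since $V$ is adapted, \eqref{dual} shows that $R$ is integrable on $(0,T)\times\Omega$ with integral zero. Hence $\E[\int_0^SR\,dt]=o(1)$.

The product rule for semimartingales in a Hilbert space \cite{Me} reads
\[
d\ip pV=\ip{p(t-)}{dV}+\ip{V(t-)}{dp}+d[p,V].
\]
As $\mu$ is continuous and of finite variation, $[p,V]=[p^0,\xi]$, which has the compensator $\int(q^0\sigma_V+\int r^0\gamma_V\,d\nu)\,dt$. Therefore
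\[
L(s):=\ip{p(s)}{V(s)}-\int_0^s\big(\Lambda V-\ip AV\big)\,dt
\]
is a local martingale with $L(0)=0$. By \eqref{point},
\[
L(s)\ge\ip{p(s)}{V(s)}+\int_0^s(\phi-k-R)\,dt.
\]
On $[0,S]$ the right side is dominated by one integrable random variable, because $p,V\in\mathcal S$. Fatou's lemma gives $\E[L(S)]\le0$, and \eqref{mean} follows. In the case of equality, apply this also to $(-V,-\phi,-k)$.\hfill$\square$

\section{The finite horizon case}

Let $T<\infty$. Let $g(y)$ be an $\mathcal F_T$-measurable terminal reward with partial Fr\'echet derivatives, such that $g(Y^u(T))$ is integrable for all $u\in\Ua$. The adjoint process has the terminal value $p(T)=\nabla_yg(\hat Y(T))$.

\begin{problem}\label{Pfin}
Maximise $J(u)=\E[\int_0^Tf^u(t)\,dt+g(Y^u(T))]$ over $u\in\Ua$.
\end{problem}

On either horizon, the sufficient principle uses the following two conditions.
\begin{enumerate}
\item (Concavity) For each $t$, the map $(y,\bar y,u)\mapsto H(t,y,\bar y,u)$ is a.s.\ concave.
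\item (Maximum condition) For each $v\in\Ua$, the process $H(t,\hat Y(t),\hat Y_t,v(t))$ is locally integrable, and for a.e.\ $t$
\[
\E[H(t,\hat Y(t),\hat Y_t,v(t))\mid\mathcal G_t]\le\E[\hat H(t)\mid\mathcal G_t]\quad\text{a.s.}
\]
\end{enumerate}

\begin{theorem}[Sufficient principle]\label{Sfin}
Assume (S1)--(S3) and conditions 1 and 2, and let $g$ be a.s.\ concave. Then $\hat u$ solves Problem \ref{Pfin}.
\end{theorem}

The necessary principle, again on either horizon, uses Assumptions A1--A3 of \cite{AO}. In A3 we include the operations that the proof in \cite{AO} performs without comment.
\begin{itemize}
\item \emph{Assumption A1.} If $u,\pi\in\Ua$ and $\pi$ is bounded, then $u+\lambda\pi\in\Ua$ for all small $|\lambda|$.
\item \emph{Assumption A2.} If $t_0<T$ and $\alpha$ is bounded and $\mathcal G_{t_0}$-measurable, then the control $\alpha\mathbf 1_{\{t>t_0\}}$ is admissible.
\item \emph{Assumption A3.} The process $\partial_u\hat H$ is locally integrable. For every bounded $\pi\in\Ua$, the derivative
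\[
V^\pi=(Z,DM)=\tfrac{d}{d\lambda}Y^{\hat u+\lambda\pi}\big|_{\lambda=0}
\]
exists and is a variation, and \eqref{state}, \eqref{h} and $J$ can be differentiated by the chain rule under the integral signs. Explicitly, with
\[
D\varphi(t):=\ip{\nabla_y\hat\varphi(t)}{V^\pi(t)}+\ip{\nabla_{\bar y}\hat\varphi(t)}{V^\pi_t}+\partial_u\hat\varphi(t)\pi(t),
\]
we have
\begin{equation}\label{lin}
dZ=Db\,dt+D\sigma\,dB+\int_{\R_0}D\gamma\,\tilde N(dt,d\zeta),\qquad Dh=\ip{p^1}{(DM)'}.
\end{equation}
Moreover $Df$ is locally integrable, and
\begin{equation}\label{dJ}
\tfrac{d}{d\lambda}J(\hat u+\lambda\pi)\big|_{\lambda=0}=\E\Big[\int_0^SDf\,dt+\ip{\nabla_yg(\hat Y(T))}{V^\pi(T)}\Big]+o(1),
\end{equation}
where the term with $g$ is absent if $T=\infty$.
\end{itemize}

\begin{theorem}[Necessary principle]\label{Nfin}
Under (S1)--(S3) and A1--A3, the following are equivalent:
\begin{description}
\item[(i)] $\frac{d}{d\lambda}J(\hat u+\lambda\pi)|_{\lambda=0}=0$ for every bounded $\pi\in\Ua$;
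\item[(ii)] $\E[\partial_u\hat H(t)\mid\mathcal G_t]=0$ a.s., for a.e.\ $t<T$.
\end{description}
\end{theorem}

Both theorems are proved in the next section, along with their infinite horizon versions.

\section{The infinite horizon case}

Now let $T=\infty$. There is no terminal reward, and no terminal condition on $p$. We assume that
\[
J(u)=\lim_{S\to\infty}\E\Big[\int_0^Sf^u(t)\,dt\Big]
\]
exists and is finite for each $u\in\Ua$.

\begin{problem}\label{Pinf}
Maximise $J(u)$ over $u\in\Ua$.
\end{problem}

\subsection{Sufficient maximum principle}

\begin{theorem}[Sufficient principle]\label{Sinf}
Assume (S1)--(S3), conditions 1 and 2 of Section 3, and the transversality condition
\begin{equation}\label{TV}
\limsup_{S\to\infty}\E\big[p^0(S)(X^u(S)-\hat X(S))+\ip{p^1(S)}{M^u(S)-\hat M(S)}\big]\ge0
\end{equation}
for all $u\in\Ua$. Then $\hat u$ solves Problem \ref{Pinf}.
\end{theorem}

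\noindent Proof of Theorems \ref{Sinf} and \ref{Sfin}.\quad Given $u\in\Ua$, put
\[
\pi=u-\hat u,\qquad V=Y^u-\hat Y,\qquad\phi=f^u-\hat f,\qquad k=\partial_u\hat H\,\pi.
\]
By \eqref{H} and \eqref{h}, $\phi+\Lambda V=H^u-\hat H$. So \eqref{point} is the statement that the concave function $H$ lies below its tangent.\footnote{Partial derivatives suffice for this, and likewise for $g$. The one-sided directional derivative $d$ of a concave function is superadditive. Split the increment $w$ into its four state components $w_1,\dots,w_4$ and its control component $w_5$. Then $H^u-\hat H\le d(w)\le d(w_5)-\sum_{i\le4}d(-w_i)=\sum_{i\le5}d(w_i)$.} For $0<\lambda\le1$, the quotients
\[
\lambda^{-1}\big\{H(t,\hat Y(t),\hat Y_t,\hat u(t)+\lambda\pi(t))-\hat H(t)\big\}
\]
have finite nonpositive integrals over $[0,S]\times\Omega$, by condition 2. By concavity they increase to $k$ as $\lambda\downarrow0$. Hence $k$ is locally integrable and $\E[\int_0^Sk\,dt]\le0$. Lemma \ref{key} now gives
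\[
\E\Big[\int_0^S(f^u-\hat f)\,dt\Big]+\E[\ip{p(S)}{V(S)}]\le o(1).
\]
If $T=\infty$, take the upper limit and use \eqref{TV}. If $T<\infty$, use the inequality $g(Y^u(T))-g(\hat Y(T))\le\ip{p(T)}{V(T)}$. In both cases $J(u)\le J(\hat u)$.\hfill$\square$

\begin{remark}\label{tv}\rm
The condition printed in \cite[Theorem 4.3]{AO} is
\begin{equation}\label{TVold}
\limsup_{S\to\infty}\E[p^0(S)(X^u(S)-\hat X(S))]+\limsup_{S\to\infty}\E[\ip{p^1(S)}{M^u(S)-\hat M(S)}]\ge0.
\end{equation}
It is the same as \eqref{TV} when either expectation has a finite limit. Thus Theorem \ref{Sinf} holds with \eqref{TVold} in each of the following cases.
\begin{itemize}
\item The drift of $\ip{p^1}{M^u-\hat M}$, which the proof in \cite{AO} integrates up to infinity, is integrable on $[0,\infty)\times\Omega$. Then the second expectation converges.
\item The equation $M'=\beta(M)$ holds for all times and all controls, with one locally Lipschitz map $\beta$. Then $M^u=\hat M$, and the second expectation vanishes.
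\end{itemize}
Without some such proviso the theorem is false with \eqref{TVold}; see Example \ref{ex1}.
\end{remark}

\subsection{Necessary maximum principle}

Here the transversality condition of \cite{AO} needs no change.

\begin{theorem}[Necessary principle]\label{Ninf}
Assume (S1)--(S3) and A1--A3 with $T=\infty$. Suppose that for every bounded $\pi\in\Ua$
\begin{equation}\label{TVn}
\limsup_{S\to\infty}\E[p^0(S)Z(S)]=\limsup_{S\to\infty}\E[\ip{p^1(S)}{DM(S)}]=0.
\end{equation}
Then statements (i) and (ii) of Theorem \ref{Nfin} are equivalent.
\end{theorem}

\noindent Proof of Theorems \ref{Ninf} and \ref{Nfin}.\quad Let $\pi\in\Ua$ be bounded. By \eqref{H} and \eqref{lin}, $Df+\Lambda V^\pi=DH$. This is \eqref{point} with equality, for $\phi=Df$ and $k=\partial_u\hat H\,\pi$.

If $T<\infty$, the boundary term in \eqref{mean} is the terminal term in \eqref{dJ}. If $T=\infty$, it tends to zero. Indeed, $0\in\Ua$ by A2, so $-\varepsilon\pi\in\Ua$ for some $\varepsilon>0$ by A1, and \eqref{TVn} for $\pi$ and $-\varepsilon\pi$ shows that both upper limits are limits. In either case Lemma \ref{key} yields
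\begin{equation}\label{grad}
\tfrac{d}{d\lambda}J(\hat u+\lambda\pi)\big|_{\lambda=0}=\E\Big[\int_0^S\partial_u\hat H(t)\pi(t)\,dt\Big]+o(1).
\end{equation}
Since $\pi(t)$ is $\mathcal G_t$-measurable, (ii) implies (i).

Conversely, assume (i). Subtract the identities \eqref{grad} for $\pi(s)=\alpha\mathbf 1_{\{s>t\}}$ and $\pi(s)=\alpha\mathbf 1_{\{s>t+\delta\}}$, where $t<t+\delta<T$ and $\alpha$ is any bounded $\mathcal G_t$-measurable variable. This gives
\[
\E\Big[\frac1\delta\int_t^{t+\delta}\partial_u\hat H(s)\,ds\Bigm|\mathcal G_t\Big]=0.
\]
By Lebesgue's differentiation theorem for Bochner integrals \cite[Chapter II]{DU}, for a.e.\ $t$ these averages converge to $\partial_u\hat H(t)$ in $L^1(\mathbb P)$ as $\delta\downarrow0$. This proves (ii).\hfill$\square$

\section{Two examples on the hypotheses}

The examples are not needed for the proofs. They explain the form of \eqref{TV} and \eqref{h}. In both, $\mathcal M_0$ carries the Fourier norm with $n\ge4$, the controls are all measurable deterministic functions with values in $U=[0,1]$, and $x_0=0$, $\sigma=\gamma=0$, $q=r=0$.

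Fix $\psi\in C_c^\infty(\R)$ with $\psi(z)=z$ on $[0,1]$, and put $\chi(z)=z\psi'(z)$. By Fourier inversion and the Cauchy--Schwarz inequality, integration of $\psi$ and of $\chi$ defines bounded linear functionals $\ip\psi\cdot$ and $\ip\chi\cdot$ on $\mathcal M_0$.

\begin{example}[The sum of the upper limits is not enough]\label{ex1}\rm
Let $T=\infty$. Choose a smooth function $c$ with $c=0$ on $[0,1]$ and $c(t)=e^t\sin t$ for $t\ge2$. Put
\[
b=-x+e^{-t}u\mathbf 1_{\{t\le1\}},\qquad
f=u\mathbf 1_{\{t\le1\}}+c'(t)(x-\ip\psi m)-c(t)(x-\ip\chi m).
\]
Then $X^u(t)=e^{-t}\int_0^{t\wedge1}u\,ds\in[0,1]$ and $M^u(t)=\delta_{X^u(t)}$. Hence $f^u=u\mathbf 1_{\{t\le1\}}$ and $J(u)=\int_0^1u\,dt$. Both $X^u$ and $f^u$ are square integrable on $[0,\infty)$, as \cite{AO} requires. Take
\[
\hat u=0,\qquad p^0(t)=-e^t-c(t),\qquad p^1(t)=c(t)\psi,\qquad h=-c(t)\ip\chi m.
\]
For $t\le1$ both $p^1$ and $h$ vanish. For $t>1$ we have $h=\ip{p^1}{\beta(m)}$, where $\beta(m)=\partial_z(zm)$ is the drift of the law under every control. So \eqref{h} holds. Substitution in \eqref{H} gives
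\[
H=(e^t+c'(t))\,x-c'(t)\ip\psi m.
\]
Thus $p$ solves \eqref{adj}. As $H$ is linear and free of $u$, conditions 1 and 2 hold. For $S\ge2$, the two expectations in \eqref{TVold} equal
\[
-(1+\sin S)J(u)\qquad\text{and}\qquad(\sin S)J(u).
\]
Their upper limits add up to $J(u)\ge0$, so \eqref{TVold} holds for every $u$. Yet $J(\hat u)=0<1=J(1)$.
\end{example}

\begin{example}[The derivative of the law cannot be frozen]\rm
One might read $\ip{p^1}{m'}$ as $\ip{p^1(t)}{\hat M'(t)}$, a term that does not vary with $(y,\bar y,u)$, and drop \eqref{h}. Take $T=1$, $b=u$, $f=0$ and $g=\ip\psi m$. Then $p=(0,\psi)$ solves the adjoint equation, and $H$ is constant in $(y,\bar y,u)$. Under this reading the sufficient principle would make every control optimal, whereas $J(u)=\int_0^1u\,dt$.
\end{example}

\end{document}
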